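# Weakly Supervised Sequence Tagging with Arbitrary Dependence Inside Spans

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heuristic tagging rules tend to be right or wrong about whole spans, but linked hidden Markov models assume that they err independently on each token. We study *linked span models*, in which the tags of successive spans form a Markov chain and the words and tagging votes inside a span have an arbitrary joint distribution. Only the linking rules have independent errors. We prove that one linking rule of unknown, better-than-chance accuracy identifies every nonsingular model of this kind up to a tag permutation, and that no such model is identifiable without it. We then assume well-conditioned features, and either three linking rules or one rule and a rank condition. Under these assumptions, splicing untagged sequences estimates the supervised risk of any bounded linear-chain loss in polynomial time. Moreover, *every* learner that uses $m$ hand-tagged sequences can be emulated, though not necessarily efficiently, from $O(m^2)$ untagged ones. The hidden factor is polynomial in the sequence length, number of tags, conditioning and inverse error, and is independent of the vocabulary. The exponent 2 is optimal.

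## 1 Introduction

Programmatic weak supervision aims to replace hand-labeled data with the votes of heuristic rules (Ratner et al. 2016). For sequence tagging, Safranchik, Luo, and Bach (2020) introduced *linking rules*, which vote on whether neighboring elements share a tag. They argued that such rules can take the place of carefully engineered candidate span generators (Fries et al. 2017). They combined them with ordinary tagging rules in a linked hidden Markov model (linked HMM) and proved that model generically identifiable.

That theorem leaves two questions open. First, why are linking rules needed? The proof recovers the tag process from a tagging rule alone, although the largest experimental gains came from links. Second, can rules replace hand labels when tagging rules make realistic mistakes? A linked HMM requires these mistakes to be independent across rules and across tokens, and a dictionary of multi-word names already violates this.

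In this paper, we show that the two questions are connected. We remove every assumption about what happens inside a span. We keep the Markov property from one span to the next, and the original noise model for linking rules. Our contributions are:

- **Identifiability.** One better-than-chance linking rule identifies every nonsingular model, including the rule's own accuracy and the number of tags. Without it, every nonsingular model has infinitely many observationally equivalent alternatives (Theorem 1).
- **A spliced noise-aware loss.** Under a conditioning assumption (Assumption 1), we cut untagged sequences, rejoin the pieces and assign signed weights. In polynomial time, this estimates the supervised risk of any conditional random field (CRF) with bounded loss, including neural ones (Theorem 2).
- **An exchange rate between rules and hand labels.** Under the same assumption, $m^2$ untagged sequences, times a polynomial factor, suffice to emulate any learner that uses $m$ hand-tagged sequences. This bounds data rather than computation, and the square is necessary (Theorem 3 and Corollary 1).

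The last two results cannot be obtained by first fitting the generative model. An arbitrary distribution over spans takes exponentially many samples to learn, and our estimators never learn it.

## 2 Rules That Err on Whole Spans

**Example 1.** Consider a tagging rule that matches a dictionary of people.

| | | | | | |
|---|---|---|---|---|---|
| *In:* | near | Martin | Luther | King | Boulevard |
| *Truth:* | O | I-LOC | I-LOC | I-LOC | I-LOC |
| *Votes:* | ABS | I-PER | I-PER | I-PER | ABS |

The rule has made one mistake, which a linked HMM counts as three independent pieces of evidence. A second dictionary containing the same name would raise the count to six.

To allow such behavior, we treat everything inside a span as a single draw from an unknown distribution. The remaining independence is then located at span boundaries, which are hidden. A perfect candidate generator would reveal them. A linking rule only hints at them, but the hint is enough to make use of that independence.

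**Example 2.** Suppose that "She flew to | Lisbon" and "Talks in | New Delhi stalled" both have a boundary at the bar. The first prefix ends an O span, and the second suffix begins a location. Joining them gives "She flew to | New Delhi stalled," a new sequence with one known tag transition.

We will not know where the boundaries are or which tags meet there. We therefore try many cuts, with weights chosen so that the wrong ones cancel in expectation.

## 3 Linked Span Models

### Setup

Elements $x_t$ belong to a countable set $\mathcal X$. An element records the votes of all tagging rules on a token, together with any features of the token that we wish to model. Tags $y_t$ belong to $[k]=\{1,\dots,k\}$, where $k\ge2$. A *span* is a maximal run of equal tags, and $b_t=\mathbf 1\{y_t\ne y_{t+1}\}$ indicates a boundary at gap $t$. The linking vote $\lambda_t$ at that gap is $-1$ for SAME, $+1$ for DIFF and $0$ for an abstention.

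### Joint Distribution

A *span model* consists of an initial distribution $\pi$ on $[k]$, a stochastic matrix $A$ with zero diagonal, and distributions $F_1,\dots,F_k$ on nonempty finite strings over $\mathcal X$. The tags of successive spans form a Markov chain with parameters $(\pi,A)$. Given these tags, the spans are independent, and a span with tag $j$ has distribution $F_j$. Their concatenation is $x$.

A *linked span model* adds linking votes that are independent given $(x,y)$. The rule votes with probability $\beta>0$, and a vote is correct with probability $\alpha>1/2$. Its *edge* is $\theta=\beta(2\alpha-1)$, so that

$$\xi_t=\tfrac12(1+\lambda_t/\theta)\qquad\text{satisfies}\qquad \mathbb E[\xi_t\mid x,y]=b_t. \tag{1}$$

If $x$ contains only tagging votes, this is the linked HMM's assumption on linking rules. If $x$ also contains word features, the linking errors must be independent of those features too.

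We call a model *nonsingular* if $\pi$ is positive, $A$ is irreducible and invertible, and $F_1,\dots,F_k$ are linearly independent. Some such condition is needed. For example, if tags 2 and 3 occur only between spans of tag 1, then only a mixture of $F_2$ and $F_3$ is observable. Linked HMMs have geometric span lengths and independent elements within a span, and with a tagging rule they are generically nonsingular.

### Identifiability

**Theorem 1.**

(a) Two nonsingular linked span models with the same distribution of $(x,\lambda)$ have the same number of tags and, up to a permutation of the tags, the same parameters.

(b) For every nonsingular span model, infinitely many nonsingular span models with the same $\pi$ and $A$ have the same distribution of $x$.

Appendix A gives the proof. Because span lengths are unbounded, the theorem concerns the distribution of whole sequences. Part (b) holds however many tagging rules are recorded in $x$.

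The main difficulty in (a) is the unknown accuracy. Since spans are arbitrary, a linking error might be explained as a real boundary between two unusual spans. We exclude this by showing that randomly flipping the boundary indicators of a nonsingular model never produces another nonsingular model.

### Parameter Estimation

Fix a length $T\ge2$, and let $\Gamma$ be the distribution of the hand-tagged sequence $(x_{1:T},y_{1:T})$. For a window size $w$, an *untagged sequence* is an independent draw of the first $T+3w$ elements and the linking votes between them.

As in other spectral methods, the user supplies a few features, which we call *probes*:

- A left probe $h_\tau\in[-1,1]^k$, for $1\le\tau\le w$, is a function of $x_{1:\tau}$ and $\lambda_{1:\tau-1}$.
- A right probe $g_t\in[-1,1]^k$ is a fixed function of $x_{t+1:t+w}$ and $\lambda_{t+1:t+w-1}$. Its first coordinate is 1.
- A span probe $\psi$ maps strings to $[-1,1]$. Its value is determined by the final state of a deterministic automaton with at most $w$ states.

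For instance, the probes could read the tagging vote before a gap, the vote after it, and the first vote of a span.

**Assumption 1.** We are given $k$, $w$, the probes and a number $\sigma\in(0,1]$, such that $\theta\ge\sigma$ and the following hold.

1. The matrix $M=\sum_{\tau\le w}\mathbb E[h_\tau b_\tau g_\tau^\top]$ has smallest singular value at least $\sigma$.
2. Each $F_j$ gives probability at least $\sigma$ to lengths at most $w$. The means $\mu_j=\mathbb E_{u\sim F_j}[\psi(u)\mid |u|\le w]$ satisfy $\mu_{j+1}-\mu_j\ge\sigma$.
3. Either (a) there are two more linking rules with edges at least $\sigma$, and all three are independent given $(x,y)$; or (b) we have further left and right probes $h^\circ,g^\circ$ with values in $[-1,1]^{2k+1}$, not required to have a constant coordinate, for which $P^\circ=\sum_{\tau\le w}\mathbb E[h^\circ_\tau g_\tau^{\circ\top}]$ has smallest singular value at least $\sigma$.

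The ordering in item 2 only names the tags. If the order is unknown, our results hold up to a permutation.

Every nonsingular model has probes satisfying items 1 and 2 for some $w$ and $\sigma$. It also has probes satisfying 3(b) if some matrix $(F_j(uv))_{u,v}$, indexed by nonempty strings, has rank above $3k$ (Appendix B). Thus rich dependence inside spans helps to calibrate a single rule.

From here on, poly denotes a universal polynomial in $k,w,T$ and $1/\sigma$, which may change between occurrences. All error and failure parameters lie in $(0,1)$.

Define $k\times k$ matrices $H$ and $G$ by

$$H_{\cdot i}=\sum_{\tau\le w}\mathbb E[h_\tau b_\tau\mathbf 1\{y_\tau=i\}],\qquad G_{j\cdot}=\mathbb E[g_0^\top\mid y_1=j].$$

The Markov property at a boundary gives $M=HAG$. All three factors have norm at most poly, so by item 1 their inverses do too.

**Proposition 1.** Under Assumption 1, a polynomial-time algorithm using $\mathrm{poly}\cdot\eta^{-2}\log(2/\delta)$ untagged sequences estimates $\theta,\pi,A,(HA)^{-1}$ and $(AG)^{-1}$ to entrywise error $\eta$, with probability at least $1-\delta$.

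The proof is in Appendix B. These parameters define column vectors $p_\tau$ and row vectors $q_t$:

$$p_\tau=\xi_\tau(HA)^{-1}h_\tau,\qquad q_t=\xi_t\,g_t^\top(AG)^{-1}.$$

Informally, $p_{\tau,j}$ selects cuts where a span of tag $j$ begins, and $q_{t,i}$ selects cuts where a span of tag $i$ ends. To make this precise, let $u$ be a nonempty string and let $I_\tau(u)=\mathbf 1\{x_{\tau+1:\tau+|u|}=u\}$. Define

$$R_i(u)=\Pr(x_{1:|u|}=u\mid y_1=i),$$

$$V_{ij}(u)=\Pr(x_{1:|u|}=u,\ y_{|u|}=j,\ b_{|u|}=1\mid y_1=i).$$

Then

$$\sum_{\tau\le w}\mathbb E[p_\tau I_\tau(u)]=R(u),\qquad \mathbb E[I_0(u)q_{|u|}]=\pi^\top V(u),\qquad \sum_{\tau\le w}\mathbb E[p_\tau I_\tau(u)q_{\tau+|u|}]=V(u). \tag{2}$$

Indeed, no linking vote appears twice in any of these products, so (1) lets us replace each $\xi$ by $b$. By the Markov property, the left probe and its boundary contribute the factor $HA$, and the right probe and its boundary contribute $AG$. The inverses cancel these factors.

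### Training Noise-Aware Sequence Taggers

A *chain loss* is a function of the form $\ell(x,y)=\sum_{t<T}\ell_t(x,y_t,y_{t+1})$, where each term may depend on all of $x_{1:T}$. Examples are the negative log-likelihood of a neural CRF, each coordinate of its gradient, and the Hamming loss of any tagger.

Write $\langle i\rangle$ for the constant tagging, and $\langle i,t,j\rangle$ for the tagging that switches from $i$ to $j$ at gap $t$. Take two independent untagged sequences, and mark the second with tildes. For each $\tau\le w$, *splicing* produces these weighted examples:

- For each $j$, the input $\tilde x_{\tau+1:\tau+T}$ with tags $\langle j\rangle$ and weight $\pi_j\tilde p_{\tau,j}$.
- For each $t<T$ and $i\ne j$, two copies of the input $x_{1:t}\,\tilde x_{\tau+1:\tau+T-t}$. One has tags $\langle i,t,j\rangle$ and weight $q_{t,i}A_{ij}\tilde p_{\tau,j}$. The other has tags $\langle i\rangle$ and the opposite weight.

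**Theorem 2.** For every bounded chain loss, the weighted loss of the spliced examples has expectation $\mathbb E_\Gamma\ell$ when the weights use the true parameters.

Under Assumption 1, a polynomial-time algorithm converts $\mathrm{poly}\cdot\varepsilon^{-2}\log(2N/\delta)$ untagged sequences into a tagged data set with signed weights. For any $N$ fixed chain losses with values in $[-1,1]$, with probability at least $1-\delta$, every weighted loss on this data set is within $\varepsilon$ of its expectation under $\Gamma$.

*Proof.* Let $y^{(t)}$ agree with $y$ through position $t$ and equal $y_t$ afterward. The difference $\ell(x,y^{(t+1)})-\ell(x,y^{(t)})$ involves only terms of index at least $t$, so it does not depend on $y_{1:t-1}$. Telescoping gives

$$\ell(x,y)=\ell(x,\langle y_1\rangle)+\sum_{t<T:\,b_t=1}\big[\ell(x,\langle y_t,t,y_{t+1}\rangle)-\ell(x,\langle y_t\rangle)\big].$$

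By (2), the first group of examples has the same expected loss as the first term. For $|u|=t$, $|v|=T-t$ and $i\neq j$,

$$\Pr(x_{1:T}=uv,\ y_t=i,\ y_{t+1}=j)=(\pi^\top V(u))_i\,A_{ij}\,R_j(v).$$

By (2) and the independence of the two sequences, the second group therefore has the same expected loss as the sum.

For the algorithm, apply Proposition 1 with $\eta=\varepsilon/\mathrm{poly}$. Then splice disjoint pairs of fresh sequences and average over the pairs. Each pair has total absolute weight at most poly, and estimation changes its weights by at most $\mathrm{poly}\cdot\eta\le\varepsilon/2$ in total. Hoeffding's inequality and a union bound finish the proof. □

In particular, minimizing the spliced loss over $N$ taggers gives supervised excess risk at most $2\varepsilon$. None of the taggers has to be well specified.

## 4 Comparison with Hand Labels

A supervised learner need not minimize a chain loss. It might collect a lexicon of complete entities, optimize entity-level F1, or compare training examples with one another. The next theorem covers all such uses of the data.

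**Theorem 3.**

(a) Under Assumption 1, let $\Phi$ be any function from $m$ tagged sequences of length $T$ to $[-1,1]$. Then $\mathbb E_{\Gamma^{\otimes m}}\Phi$ can be estimated to error $\varepsilon$, with probability at least $1-\delta$, from

$$\mathrm{poly}\cdot\frac{m^2}{\varepsilon^2}\log\frac2\delta$$

untagged sequences.

(b) There are fixed $k,w,T,\sigma$ and probes such that, for each $m\ge4$ and some $\Phi$, any estimator with this guarantee for $\varepsilon=1/6$ and $\delta=1/3$ needs $\Omega(m^2)$ untagged sequences.

Appendix C gives the proof. We make no claim that the estimator is computationally efficient.

Part (a) has content even for $m=1$. The direct unbiased estimate of whether $T$ elements form one span is $\prod_{t<T}(1-\xi_t)$, whose variance can be exponential in $T$. If boundary patterns may have any distribution, every estimator of this probability from noisy linking votes alone needs $\exp(\Omega(T^{1/3}))$ samples (Polyanskiy, Suresh, and Wu 2017, Theorem 3). We instead test only the two endpoints of a string, and remove strings with interior boundaries by inverting a renewal equation.

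**Corollary 1.** Under Assumption 1, let $\mathcal A$ be any learner that maps a sample $S\sim\Gamma^{\otimes m}$ to a tagger, and let $L:[k]^T\times[k]^T\to[0,1]$ be any loss. There is a randomized tagger $\hat y$, built from $\mathrm{poly}\cdot m^2\varepsilon^{-2}\log(2/\varepsilon)$ untagged sequences, such that for every test pair $(x,y)$,

$$\big|\mathbb E\,L(\hat y(x),y)-\mathbb E\,L(\mathcal A(S)(x),y)\big|\le\varepsilon .$$

The expectations are over the training data and any internal randomness.

*Proof.* Given $x$, apply Theorem 3 for each $y'\in[k]^T$ to the function $S\mapsto L(\mathcal A(S)(x),y')$, averaged over the learner's randomness. Use error $\varepsilon/4$ and failure probability $\varepsilon/(2k^T)$. Choose a distribution over taggings whose expected losses against all $y'$ are closest to these estimates in maximum norm, and sample $\hat y(x)$ from it.

If all estimates succeed, the distribution of $\mathcal A(S)(x)$ fits them within $\varepsilon/4$. The chosen distribution then has expected loss within $\varepsilon/2$ of the learner's for every $y'$. Failures add at most $\varepsilon/2$. □

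Because the guarantee holds for each test pair, it also holds under any test distribution.

## 5 Related Work

**Learning from Rules** Several label models for tagging build on HMMs (Safranchik, Luo, and Bach 2020; Lison et al. 2020; Li et al. 2021). Sala et al. (2019) prove guarantees for sources that vote on specified parts of a sequence, under a graphical model of their dependencies. Vishwakarma, Roberts, and Sala (2022) prove generalization bounds for structured outputs, using a parametric noise model and conditionally independent triples of sources. To our knowledge, no earlier guarantee allows arbitrary dependence among all tagging votes within unobserved spans.

Equation (1) is the unbiased correction of Natarajan et al. (2013), and our use of three linking rules is the triplet method (Fu et al. 2020). Recombining sentence fragments is a known form of data augmentation (Andreas 2020). Our signed weights make it unbiased without any tagged data.

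**Latent Sequence Models** Span models are a nonparametric form of segment models (Ostendorf, Digalakis, and Kimball 1996). When boundaries are observed, they are HMMs whose observations are strings. Identifiability then follows from the standard three-view argument (Allman, Matias, and Rhodes 2009; Gassiat, Cleynen, and Robin 2016), which we repeat as Lemma 1. For hidden boundaries, Melnyk and Banerjee (2017) give a spectral method for sequence probabilities, assuming bounded durations and conditionally independent tokens.

Proposition 1 uses observable operators (Hsu, Kakade, and Zhang 2012) and the diagonalization method of Chang (1996) and Mossel and Roch (2006). Theorem 3 uses the decomposition of U-statistics due to Hoeffding (1948). Estimation by inverting a convolution series also appears in decompounding (Buchmann and Grübel 2003).

## 6 Conclusion

When tagging errors may be arbitrarily dependent inside spans, a linking rule turns an unidentifiable nonsingular model into an identifiable one. Under Assumption 1, links also let untagged data emulate any supervised learner, at a quadratic cost that is optimal in the worst case. These results rely on the Markov property between spans and on linking errors that are independent of the modeled text. Relaxing the second requirement is the most useful next step.

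## A Proof of Identifiability

We first treat observed boundaries, and then show that noisy boundaries cannot pass for true ones. Linear independence of the $F_j$ provides finitely supported *dual functions* $e_j$, which satisfy $\sum_uF_i(u)e_j(u)=\mathbf 1\{i=j\}$.

**Lemma 1.** The distribution of $(x,b)$ determines a nonsingular span model up to a permutation of the tags.

*Proof.* The first three spans have distribution $\sum_j a_j\otimes F_j\otimes c_j$, where $a_j=\sum_i\pi_iA_{ij}F_i$ and $c_j=\sum_lA_{jl}F_l$. Each of the three families is linearly independent. The matrices obtained by fixing the middle string therefore span the $k$-dimensional space generated by the $a_j\otimes c_j$.

The rank-one members of this space are exactly the nonzero multiples of these generators. This determines the generators up to order and scale, and hence their coefficients $F_j$ up to order and scale. Normalization fixes the scales. The distribution of the first two spans then determines $\pi_iA_{ij}$, and so $\pi$ and $A$. □

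**Lemma 2.** Let $(x,b)$ come from a nonsingular span model. Obtain $b'$ by flipping each $b_t$ independently with probability $\epsilon\in(0,1/2)$. Then $(x,b')$ does not have the distribution of any nonsingular span model.

*Proof.* Suppose that it does, and mark the parameters of the second model with primes. We compare the two models at a singularity of a generating function.

*Step 1: span lengths have rational generating functions.* Call a nonempty string with a bit on each interior gap a *block*. For blocks $U$ and $U^*$, let $Q(U,U^*)$ be the probability that $(x,b)$ begins with $U$, then the bit 1, then $U^*$. Define $N(U,U^*)$ in the same way with the bit 0.

The Markov property gives $\operatorname{rank}Q\le k$ and $\operatorname{rank}Q'\le k'$. The matrix $Q'$ arises from $(1-\epsilon)Q+\epsilon N$ by applying the flips to the interior bits of the row and column blocks. For each underlying string, this is an invertible finite linear map. Hence $N$ has finite rank.

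Restrict $N$ to row blocks $u$ whose bits are all zero. Sum the columns in which the first span is completed by $v$ and the second span is $v^*$, over the one further element needed to record the final boundary. The result is

$$\sum_i\pi_iF_i(uv)\sum_jA_{ij}F_j(v^*).$$

The functions $\sum_jA_{ij}F_j$ are linearly independent, so a finite combination over $v^*$ isolates $F_i(uv)$. Convergent sums of rows or columns cannot increase a finite rank, because finite-dimensional function spaces are closed under pointwise limits. Thus

$$\operatorname{rank}\,(F_i(uv))_{u,v}\le\operatorname{rank}N. \tag{3}$$

Let $f_i(n)$ be the probability of length $n$ under $F_i$. Summing over strings of each length shows that the Hankel matrix $(f_i(n+n'))_{n,n'\ge1}$ has finite rank. So $f_i$ eventually obeys a linear recurrence, and $d_i(z)=\sum_nf_i(n)z^{n-1}$ is rational.

Let $\rho$ be the smallest radius of convergence of the $d_i$. A power series with nonnegative coefficients is singular at its radius of convergence (Pringsheim's theorem). So if $\rho<\infty$, some $d_i(z)$ tends to infinity as $z\uparrow\rho$. Since $d_i(1)=1$, we have $\rho>1$. The tail series

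$$\sum_{n\ge1}F_i(|u|\ge n)\,z^{n-1}=\frac{z\,d_i(z)-1}{z-1} \tag{4}$$

also converge for $|z|<\rho$.

Put $d(z)=\operatorname{diag}(d_i(z))$, and let $r(z)$ be the spectral radius of $d(z)A$ for $0<z<\rho$. By the Perron–Frobenius theorem, $r(z)$ is a positive, algebraically simple eigenvalue. It is therefore analytic in $z$. It is also nondecreasing, and $r(1)=1$. Finally, $zr(z)\to\infty$ as $z\uparrow\rho$. This is immediate if $\rho=\infty$. Otherwise, a power of $r(z)$ is at least the weight of a cycle through a tag whose $d_i$ diverges.

*Step 2: the first model has only a simple pole.* Fix $\tau\ge1$. Let $\phi$ be a bounded function of $(x_{1:\tau},b'_{1:\tau})$. Let $\chi_n$ be a fixed bounded function of a finite window $(b'_{\tau+n},x_{\tau+n+1},b'_{\tau+n+1},\dots)$. Define

$$\Omega(s',z')=\sum_{n\ge1}\mathbb E\Big[\phi\,\chi_n\prod_{\tau<t<\tau+n}\big(s'b'_t+z'(1-b'_t)\big)\Big].$$

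After averaging over the flips, a true boundary in the product has weight $s$ and any other gap has weight $z$, where

$$s=(1-\epsilon)s'+\epsilon z',\qquad z=\epsilon s'+(1-\epsilon)z'.$$

Splitting at the true boundaries strictly between $\tau$ and $\tau+n$ gives

$$\Omega=a_0(z)+s\,a(z)^\top A\,\big(I-s\,d(z)A\big)^{-1}c(z). \tag{5}$$

Here $a_0$ collects the terms with no such boundary. The vector $a$ accounts for everything up to the first boundary, and $c$ for everything after the last. In each of these three series, the coefficient of $z^{n-1}$ is bounded by a constant times $\max_iF_i(|u|\ge n)$. By (4), they are analytic for $|z|<\rho$. Comparison with $\phi=\chi_n=1$ shows that the power series $\Omega$ converges absolutely at positive $(s',z')$ with $z<\rho$ and $s\,r(z)<1$.

On the line $s'=0$, we have $s\,r(z)=\epsilon z'r((1-\epsilon)z')$. This is strictly increasing, is below 1 at $z'=1$, and tends to infinity as $z\uparrow\rho$. It therefore equals 1 at a unique $z'=z_0>1$.

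Let $\Delta=\det(I-s\,d(z)A)$. Near $(s',z')=(0,z_0)$, simplicity of the eigenvalue shows that $\Delta$ is $1-s\,r(z)$ times a nonvanishing analytic function. Both partial derivatives of $s\,r(z)$ are positive there, because $0<\epsilon<1$, $r>0$ and $r$ is nondecreasing. Consequently,

$$\Delta=0,\qquad\partial_{s'}\Delta\ne0,\qquad\partial_{z'}\Delta\ne0\qquad\text{at }(0,z_0). \tag{6}$$

By (5), $\Psi=\Delta\Omega$ extends analytically to a neighborhood of this point. The same holds for any finite linear combination of such series.

*Step 3: the second model cannot have this pole.* Use the dual functions of the second model. Weight the first $b'$-span by $e'_i/\pi'_i$, which is a finite combination of choices of $\tau$ and $\phi$. Let $\chi_n$ be $b'_{\tau+n}$ times $e'_j$ of the next $b'$-span. Computed in the second model, the resulting matrix of series is

$$A'd'(z')A'+s'A'd'(z')A'd'(z')A'+O(s'^2),$$

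where $d'$ is that model's diagonal matrix of length series. Multiply on the left by $(A')^{-1}$ and call the result $\Omega$. With $W=d'(z')A'$, we have for $0<z'<z_0$

$$\Omega(0,z')=W,\qquad\partial_{s'}\Omega(0,z')=W^2.$$

Let $C=\Psi(0,z_0)$. As $z'\uparrow z_0$ along $s'=0$,

$$\Delta W\to C,\qquad\Delta^2W^2=\Delta\,\partial_{s'}\Psi-\Psi\,\partial_{s'}\Delta\to\kappa C,$$

where $\kappa=-\partial_{s'}\Delta(0,z_0)\ne0$. Hence $C/\kappa$ is idempotent. Since $A'$ has zero diagonal, $W$ has trace zero, and so does $C$. An idempotent matrix of trace zero vanishes, so $C=0$.

By (6), $\Delta(0,\cdot)$ has a simple zero at $z_0$, so $W=\Psi/\Delta$ stays bounded as $z'\uparrow z_0$. Its row sums $d'_i(z')$ stay bounded too. Since $z_0>1$, identity (4) for the second model shows that

$$E(z')=\sum_{n\ge1}\Pr(b'_1=\dots=b'_{n-1}=0)\,z'^{\,n-1}$$

stays bounded.

Now compute $E$ in the first model, with $s=\epsilon z'$ and $z=(1-\epsilon)z'$. It equals $\pi^\top(I-s\,d(z)A)^{-1}$ applied to the vector of tail series (4), whose entries are at least 1. Therefore

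$$E(z')\ge\sum_{l\ge0}\pi^\top(s\,d(z)A)^l\mathbf 1\ge\frac{\min_i\pi_i}{1-s\,r(z)}\to\infty,$$

a contradiction. □

*Proof of Theorem 1.* (a) The abstention rate determines $\beta$. Suppose that the two edges satisfy $\theta<\theta'$, and put $\xi'_t=(1+\lambda_t/\theta')/2$. Its conditional mean is $b'_t$ in the second model. In the first it is $\epsilon+(1-2\epsilon)b_t$, where $\epsilon=(1-\theta/\theta')/2\in(0,1/2)$.

Take expectations of functions of $x$ times products of $\xi'_t$ over distinct gaps. By conditional independence, $(x,b')$ has the distribution of $(x,b)$ with independent flips of probability $\epsilon$. This contradicts Lemma 2, so by symmetry $\theta=\theta'$ and $\alpha=\alpha'$. The same expectations now show that $(x,b)$ has the same distribution in both models, and Lemma 1 applies.

(b) Scan the spans from left to right. At each span of tag 1 that has not already been absorbed, toss a coin with success probability $\gamma$. On success, merge the span with everything up to and including the next span of tag 1, and give the result tag 1. Irreducibility ensures that this next span exists.

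This operation leaves $x$ unchanged. By the strong Markov property, it produces a span model with the same $\pi,A,F_2,\dots,F_k$, in which $F_1$ is replaced by $(1-\gamma)F_1+\gamma F^*$. Here $F^*$ is the distribution of a merged span. Its minimum length exceeds that of $F_1$, so different values of $\gamma$ give different models. Linear independence persists for all small $\gamma$. □

## B Proof of the Estimation Guarantee

We regard matrix-valued functions on strings as series, with product $(XY)(u)=\sum_{u=u_1u_2}X(u_1)Y(u_2)$. Constant matrices are supported on the empty string. Let $D(u)=\operatorname{diag}(F_j(u))$. Splitting a string into complete spans gives $V=D+DAD+\cdots$, and hence the renewal identities

$$(I+VA)^{-1}=I-DA,\qquad(I+AV)^{-1}=I-AD,\qquad D=V(I+AV)^{-1}. \tag{7}$$

These inverses are small because the $F_j$ are probability distributions. Their stability follows from a standard bound, valid in any Banach algebra:

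$$\|(X+E)^{-1}-X^{-1}\|\le2\|X^{-1}\|^2\|E\|\quad\text{if }\|E\|\le\frac1{2\|X^{-1}\|}. \tag{8}$$

*Proof of Proposition 1.* We compute the parameters from polynomially many means of observable statistics bounded by poly. Call a step *stable* if input error $\eta'\le1/\mathrm{poly}$ causes output error at most $\mathrm{poly}\cdot\eta'$. We use a fixed number of stable steps, so Hoeffding's inequality and a union bound give the sample size.

*The edge.* Under 3(a), let $\lambda,\lambda',\lambda''$ be the three votes at the first gap. Then

$$\theta^2=\mathbb E[\lambda\lambda']\,\mathbb E[\lambda\lambda'']\,/\,\mathbb E[\lambda'\lambda''].$$

Each mean is at least $\sigma^2$, so this is stable. Under 3(b),

$$(P^\circ)^{-1}\sum_{\tau\le w}\mathbb E[h^\circ_\tau\lambda_\tau g_\tau^{\circ\top}]=-\theta I+2\theta(P^\circ)^{-1}\sum_{\tau\le w}\mathbb E[h^\circ_\tau b_\tau g_\tau^{\circ\top}].$$

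The last term has rank at most $k$ by the Markov property. The left side thus acts as $-\theta I$ on a subspace of dimension $k+1$ in $\mathbb R^{2k+1}$. By the min-max and max-min characterizations of singular values, its median singular value is exactly $\theta$. Singular values are 1-Lipschitz, so this is stable too.

*Single spans.* Given $\theta$, we can estimate $M$ by replacing $b_\tau$ with $\xi_\tau$. As in (2), for nonempty $u$,

$$Y(u):=M^{-1}\sum_{\tau\le w}\mathbb E\big[h_\tau\xi_\tau I_\tau(u)\xi_{\tau+|u|}g_{\tau+|u|}^\top\big]=G^{-1}V(u)AG.$$

By (7), the series $X=I-(I+Y)^{-1}$ equals $G^{-1}DAG$.

Let $J(u)$ be the 0–1 transition matrix of the automaton for $\psi$ on input $u$, so that $J(uv)=J(u)J(v)$. For $n\le w$, put $Y_n=\sum_{|u|=n}Y(u)\otimes J(u)$, and define $X_n$ likewise. Apart from the factor $M^{-1}$, each $Y_n$ is the mean of an observable matrix of size at most $kw$, with entries bounded by poly. We compute

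$$X_n=Y_n-\sum_{0<l<n}X_lY_{n-l}.$$

This recursion is a single inversion in the algebra of matrix polynomials truncated at degree $w$. Give that algebra the norm that sums the maximum absolute row sums of the coefficients. The true inverse has norm at most $1+k\|G\|\|G^{-1}\|$, so the whole recursion is stable by (8).

*The tags.* From the $X_n$ we read off $X^\psi=\sum_{|u|\le w}\psi(u)X(u)$ and $X^1=\sum_{|u|\le w}X(u)$. They satisfy

$$X^1=G^{-1}\operatorname{diag}\big(F_j(|u|\le w)\big)AG,\qquad X^\psi(X^1)^{-1}=G^{-1}\operatorname{diag}(\mu_j)\,G.$$

The inverse of $X^1$ has norm at most poly. The spectral projector $\Pi_j$ of the second matrix at $\mu_j$ is a contour integral of its resolvent over a circle of radius $\sigma/2$. On that circle the resolvent has norm at most poly, so $\Pi_j$ is stable by (8).

Since the first column of $G$ is all ones, the first column $v$ of $\Pi_j$ is column $j$ of $G^{-1}$. Hence $\|v\|_2\ge1/\mathrm{poly}$, and row $j$ of $G$ equals $v^\top\Pi_j/\|v\|_2^2$. Normalizing the rows of $GX^1G^{-1}$ gives $A$. Finally, $\pi^\top=\mathbb E[g_0^\top]G^{-1}$ and $(HA)^{-1}=GM^{-1}$, and we invert $AG$. All these steps are stable. □

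**Existence of probes.** Consider a nonsingular model. Any indicator of a block is the conditional mean of a bounded function of elements and votes, obtained by replacing each $b_t$ with $\xi_t$. For large $w$ and a small scale $c>0$, we can therefore choose probes with the following conditional means.

- Coordinate $i$ of $h_\tau$ has mean $c\,e_i(x_{1:\tau})\prod_{t<\tau}(1-b_t)$. This gives $H=c\operatorname{diag}(\pi)$.
- For $j\ge2$, coordinate $j$ of $g_0$ has mean $c\,e_j(\text{first span})$. Together with the constant coordinate, this makes $G$ invertible.

The finitely supported function $\psi=c\sum_jj\,e_j$ is computed by a finite automaton and has increasing means $\mu_j$ for large $w$. This gives items 1 and 2.

If some $(F_j(uv))_{u,v}$ has rank above $3k$, then (3), whose derivation uses only nonsingularity, shows that $Q+N$ has rank above $2k$. The blocks indexing an invertible submatrix of size $2k+1$ provide the probes for 3(b).

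## C Proof of the Exchange Rate

We first express $\Gamma$ as a stable polynomial in the series $V$ and $R$. We then estimate that polynomial without bias.

Truncate all series at length $T$ and allow complex coefficients. Use the submultiplicative norm $\|X\|=\max_i\sum_{j,u}|X_{ij}(u)|$, including for row and column vectors. The norm of a tuple is the largest norm of its components.

For a column vector series $S$, let $S^\sharp$ attach tag $j$ to every element of the strings in entry $j$. For a matrix series $D$, let $D^\sharp$ do the same in entry $(j,j)$ and discard the off-diagonal entries. Both maps are linear and do not increase norms. For arguments $V$ and $R$ that vanish on the empty string, define

$$D=V(I+AV)^{-1},\qquad S=(I-DA)R,\qquad \mathcal G(V,R,A,\pi)=\big[\pi^\top(I-D^\sharp A)^{-1}S^\sharp\big]_T,$$

where $[\cdot]_T$ keeps the tagged strings of length exactly $T$.

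**Lemma 3.** The map $\mathcal G$ is a continuous polynomial of degree at most $T$ in $(V,R)$, and equals $\Gamma$ at the true parameters. There is a $C\ge1$, polynomial in $T$, such that any perturbation of the true arguments of norm $r\le1/C$ changes $\mathcal G$ by at most $Cr$ in $\ell_1$.

*Proof.* Truncation makes both inverses finite geometric series. Each factor of $V$ or $R$ contributes at least one element, which bounds the degree.

At the true parameters, (7) shows that $D$ is the true diagonal series of span distributions. Subtracting $DAR$ from $R$ removes the cases in which the first span ends strictly inside the string. So $S_j(u)$ is the probability that a span of tag $j$ begins with $u$. A tagged sequence decomposes uniquely into complete spans followed by a nonempty prefix of a span. Expanding the geometric series therefore gives $\Gamma$.

The formula has a fixed number of products and two inversions. At the true parameters, $\|V\|,\|R\|\le T$ and $\|D\|,\|A\|,\|\pi^\top\|\le1$. The first inverse has norm at most 2 by (7), and the second has norm at most $T+1$. The perturbation bound follows from (8). □

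**Lemma 4.** Let $Z_1,\dots,Z_n$ be independent copies of a random vector in a real $\ell_1$ space, equipped with any equivalent norm, with mean $\bar Z$ and $\|Z_i\|\le B$. Let $f$ be a real continuous polynomial of degree at most $d\le n/2$. Suppose that $|f(\bar Z+v)|\le2\exp(Cd\|v\|)$ for all complex $v$ with $\|v\|\le1/(2C)$. Then there is an unbiased estimator $U$ of $f(\bar Z)$, depending only on $f$ and the $Z_i$, with

$$\operatorname{Var}U\le4\big(\exp(32e^2B^2C^2d^2/n)-1\big).$$

*Proof.* Write $f(z)=\sum_{l\le d}f_l(z,\dots,z)$, where $f_l$ is symmetric and $l$-linear. Let $U$ be the sum over $l$ of the average of $f_l(Z_{i_1},\dots,Z_{i_l})$ over distinct indices.

Similarly, write $f(\bar Z+v)=\sum_jP_j(v,\dots,v)$, and put $v_i=Z_i-\bar Z$. Multilinearity gives

$$U=f(\bar Z)+\sum_{j=1}^d\binom nj^{-1}\sum_{i_1<\dots<i_j}P_j(v_{i_1},\dots,v_{i_j}).$$

The terms in the double sum have mean zero. They are also pairwise uncorrelated, because two distinct index sets have an index that occurs in only one of them.

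The quantity $j!\,P_j(v_1,\dots,v_j)$ is the coefficient of $\zeta_1\cdots\zeta_j$ in $f(\bar Z+\sum_{i\le j}\zeta_iv_i)$. When every $|\zeta_i|=1/(4BCd)$, the perturbation has norm at most $j/(2Cd)\le1/(2C)$, so $|f|\le2e^j$. Cauchy's coefficient estimate gives

$$|P_j(v_1,\dots,v_j)|\le2(4eBCd)^j/j!.$$

Since $\binom nj\ge(n/2)^j/j!$, we conclude that

$$\operatorname{Var}U=\sum_{j=1}^d\binom nj^{-1}\mathbb E\,P_j(v_1,\dots,v_j)^2\le4\sum_{j\ge1}\frac1{j!}\Big(\frac{32e^2B^2C^2d^2}n\Big)^j.\qquad\square$$

*Proof of Theorem 3.* (a) Apply Proposition 1 with error $\eta\le\sigma/2$ and failure probability $\delta/2$, and condition on a successful outcome. From each fresh sequence, form $Z=(\hat V,\hat R)$ using the estimated weights:

$$\hat V(u)=\sum_{\tau\le w}\hat p_\tau I_\tau(u)\hat q_{\tau+|u|},\qquad\hat R(u)=\sum_{\tau\le w}\hat p_\tau I_\tau(u),\qquad1\le|u|\le T.$$

At most $wT$ strings have nonzero coefficients. By (2), there is a $B=\mathrm{poly}\ge1/\sigma$ such that $\|Z\|\le B$ and $(\mathbb EZ,\hat A,\hat\pi)$ is within $B\eta$ of the true arguments of $\mathcal G$. Take $C$ from Lemma 3 and set $\eta=\varepsilon/(4mBC)$. Proposition 1 then uses the claimed number of sequences.

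Define

$$f(z)=\big\langle\Phi,\ \mathcal G(z,\hat A,\hat\pi)^{\otimes m}\big\rangle,$$

a polynomial of degree at most $d=mT$. By Lemma 3, $\mathcal G(\mathbb EZ,\hat A,\hat\pi)$ is within $\varepsilon/(4m)$ of $\Gamma$ in $\ell_1$. Therefore

$$|f(\mathbb EZ)-\mathbb E_{\Gamma^{\otimes m}}\Phi|\le(1+\varepsilon/(4m))^m-1\le\varepsilon/2.$$

For $\|v\|\le1/(2C)$, the same lemma gives

$$|f(\mathbb EZ+v)|\le\big(1+\varepsilon/(4m)+C\|v\|\big)^m\le2\exp(Cd\|v\|).$$

Lemma 4, with $n=\mathrm{poly}\cdot m^2/\varepsilon^2$, now yields an unbiased estimator of $f(\mathbb EZ)$ with variance at most $\varepsilon^2/16$. By Chebyshev's inequality, its error exceeds $\varepsilon/2$ with probability at most $1/4$. The median of $O(\log(2/\delta))$ independent copies reduces this probability to $\delta/2$.

(b) Take $k=2$, $T=2$, $w=3$ and $\mathcal X=\{0,1\}$. Use an HMM with uniform initial distribution and self-transition probability $3/4$. Tag 2 emits a uniform bit, and tag 1 emits a 1 with probability $\gamma\in\{0,1/m\}$. Add three independent linking rules with $\beta=1$ and $\alpha=3/4$.

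Let $h_1=(1,x_1)^\top$, $h_2=h_3=0$, $g_t=(1,x_{t+1})^\top$ and $\psi(u)=u_1$. Then $G$ has rows $(1,\gamma)$ and $(1,1/2)$, $H=G^\top/8$, and $A$ swaps the tags. Since $\gamma\le1/4$, Assumption 1 holds with an absolute constant $\sigma$.

Let $\Phi$ indicate that some tagged sequence has $x_1=1$ and $y_1=1$. Its mean is 0 when $\gamma=0$. When $\gamma=1/m$, its mean is

$$1-(1-1/(2m))^m\ge1-e^{-1/2}>1/3.$$

An estimate with error $1/6$ therefore distinguishes the two models.

An untagged sequence has finitely many outcomes. The probability of each is a fixed polynomial in $\gamma$ that is positive at $\gamma=0$. The chi-squared divergence from the model with $\gamma=0$, and hence the Kullback–Leibler divergence, is thus $O(1/m^2)$ per sequence. By Pinsker's inequality, distinguishing the models with probability $2/3$ requires $\Omega(m^2)$ sequences. □
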